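\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}^*}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pm}{\mathcal{P}_\mu}
\newcommand{\Sm}{\mathcal{S}_\mu}

\begin{document}

\title{Fixed-Time Gradient Flows Under the Polyak--\L ojasiewicz Inequality: An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Polyak--\L ojasiewicz (PL) inequality, the flow $\dot x=-g(\nabla f(x))$ is known to have a bounded settling time when $y^Tg(y)$ dominates a sum of two suitable powers of $\|y\|$. We replace this sufficient condition by a necessary and sufficient one, and the settling-time estimate by an equality. Let $\psi(s)$ be the infimum of $y^Tg(y)$ over $\|y\|\ge s$. In every dimension $n\ge3$, the flow converges in fixed time on the class of $\mu$-PL costs with Lipschitz gradient if and only if $\psi>0$ and $\int_0^\infty s\,ds/\psi(s)<\infty$. The worst-case settling time is exactly this integral divided by $\mu$. The protocol may be discontinuous, and no symmetry, monotonicity or sign condition is imposed. The equality can fail in the plane. Under an angle condition the criterion holds in every dimension, and its failure is witnessed by a single convex cost. We also obtain the exact worst-case regret and path length, and a sharp gain condition for disturbance rejection.
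\end{abstract}

\section{Introduction}
Continuous-time dynamics allow optimization methods to be designed with the tools of control theory. The gradient flow $\dot x=-\nabla f(x)$ generally needs infinite time to reach a minimizer. Passing the gradient through a nonlinear protocol $g$ can give finite-time convergence \cite{Bhat}. It can even give fixed-time (FxT) convergence, where one time bound serves all initial states \cite{Polyakov}.

Normalized and signed flows are studied in \cite{Cortes}, and rescaled flows in \cite{Romero}. In \cite{GargPanagou}, two powers of the gradient are combined into an FxT gradient flow (FxTGF) under the Polyak--\L ojasiewicz (PL) inequality. Its robustness and regret are analyzed in \cite{Budhraja}, and an element-wise version appears in \cite{Baranwal}. The work closest to ours is that of Shi, Xu, Wen and Cao \cite{Shi}, who unify these designs. Their protocols are sign-preserving, possibly discontinuous, and satisfy
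\begin{equation}\label{power}
y^T\eta\ge\sigma\|y\|^{1+p}+\rho\|y\|^{1+q},\quad \eta\in\mathcal F[g](y),
\end{equation}
where $\mathcal F[g]$ is the Filippov map, $0\le p<1<q$ and $\sigma,\rho>0$. For costs with PL constant $\mu$, their main result \cite[Thm.~1]{Shi} bounds the settling time by
\begin{equation}\label{old}
\frac{1}{\mu\sigma(1-p)}+\frac{1}{\mu\rho(q-1)}.
\end{equation}

A second line of work refines the underlying Lyapunov theory. The least settling-time bound for the scalar two-power equation is computed in \cite{Aldana}. Necessary and sufficient Lyapunov conditions for a given system are derived in \cite{Lopez}. Rescalings of stable systems are treated in \cite{Ozaslan,Garg26}, and integral tests for general decay moduli are used in \cite{Garg26,AbdelAal}. These results do not determine which protocols work for all PL costs. That question does not reduce to a scalar one, because a protocol can be slow in different directions at different scales. Worst cases over PL classes have been studied for gradient descent and the plain gradient flow \cite{Gupta,Hong,ExactPL}, partly by performance estimation \cite{Drori}. We know of no corresponding result for general nonlinear protocols.

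This paper gives such a result. The contributions are the following.
\begin{enumerate}
\item For $n\ge3$ and an arbitrary protocol, one integral decides FxT convergence and equals the worst-case settling time (Theorem~\ref{main}). The upper bound is a standard comparison argument. The new part is the converse, which constructs a global PL cost that steers a solution through prescribed slow gradients.
\item Under an angle condition, the criterion remains necessary for convex costs of bounded condition number, in every dimension, even if the time bound may depend on the cost (Theorem~\ref{convex}).
\item We determine the worst case of a family of running costs, including regret and path length (Theorem~\ref{running}), and treat disturbances and equation constraints.
\end{enumerate}

Section~\ref{pre} fixes the setting. Section~\ref{results} states the results. Section~\ref{cases} examines the hypotheses in four cases, and Section~\ref{end} concludes. The longer proofs are in the Appendix.

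\section{Preliminaries and Problem Formulation}\label{pre}
\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and $[y,y']$ is a segment. We put $\Omega_s=\{y\in\R^n:\|y\|>s\}$ and $m(v)=\sqrt{2\mu v}$. Smooth means $C^\infty$. For a set-valued map $G$, the set $G(B)$ is the union of $G(y)$ over $y\in B$.

\subsection{Nonsmooth Analysis and an Extension Lemma}
\begin{definition}
A \emph{protocol} is an upper semicontinuous map $G:\R^n\rightrightarrows\R^n$ with nonempty compact convex values. A \emph{pair} is a couple $(y,\eta)$ with $y\ne0$ and $\eta\in G(y)$. We call $G$ a \emph{descent protocol} if $y^T\eta>0$ for all pairs.
\end{definition}

The map $\mathcal F[g]$ is a protocol for every measurable, locally essentially bounded $g$. For $f\in C^1$, we consider locally absolutely continuous solutions of
\begin{equation}\label{flow}
\dot x\in-G(\nabla f(x)).
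\end{equation}
The proofs in \cite{Shi} also operate on this inclusion. Local solutions exist from every point, and a maximal solution with a finite lifetime is unbounded \cite[\S7]{Filippov}. A solution defined on $[0,\infty)$ is called \emph{complete}.

We will use the disc theorem of Palais.
\begin{lem}[{\cite{Palais}, \cite[Ch.~8, Thm.~3.1]{Hirsch}}]\label{disc}
Let $E$ be a smooth orientation-preserving embedding into $\R^n$ of a neighborhood of a compact box $Q\subset\R^n$. Then some smooth diffeomorphism of $\R^n$ equals $E$ on $Q$ and equals the identity outside a compact set.
\end{lem}

The theorem is usually stated for balls. It applies here because every neighborhood of $Q$ contains a smoothly embedded closed ball containing $Q$.

\subsection{Problem Formulation}
\begin{ass}\label{PL}
The cost $f\in C^1(\R^n)$ attains its minimum $f^*$ on a nonempty set $\X$, and for a given $\mu>0$,
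\[
\|\nabla f(x)\|\ge m(f(x)-f^*),\quad x\in\R^n.
\]
\end{ass}

Let $\Pm$ be the class of these costs, which is the class considered in \cite{Shi}. Let $\Sm\subset\Pm$ consist of those with a globally Lipschitz gradient, with any Lipschitz constant. For a solution of \eqref{flow}, put
\[
T(x)=\sup\{t:x(t)\notin\X\},\qquad \sup\emptyset=0.
\]
\begin{definition}
A protocol is \emph{FxT on a class} of costs if there is $\bar T<\infty$ such that, for each cost in the class, every maximal solution is complete and has $T(x)\le\bar T$.
\end{definition}

Our aim is to identify the FxT protocols and the least $\bar T$ for each of them.

\section{FxTGFs: Characterization, Disturbance Rejection and Regret}\label{results}
We first state the characterization and the identity behind it. We then turn to convex costs, disturbances, constraints and regret.

\subsection{First-Order FxTGFs and Their Exact Settling Time}
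For a protocol $G$ and $s>0$, define
\begin{equation}\label{psi}
\psi(s)=\inf_{\substack{\|y\|\ge s\\ \eta\in G(y)}}y^T\eta,
\qquad \I(G)=\int_0^\infty\frac{s\,ds}{\psi(s)}.
\end{equation}
We set $\I(G)=\infty$ unless $\psi>0$ on $(0,\infty)$.

\begin{thm}\label{main}
Let $G$ be any protocol.
\begin{enumerate}
\item Let $n\ge1$ and $\I(G)<\infty$. For every $f\in\Pm$, every solution has $T(x)\le\I(G)/\mu$. The protocol is FxT on $\Sm$. It is FxT on $\Pm$ if, for some $C$,
\begin{equation}\label{growth}
\|\eta\|\le C(1+y^T\eta)\quad\text{for all pairs}.
\end{equation}
\item Let $n\ge3$. Then $G$ is FxT on $\Sm$ if and only if $\I(G)<\infty$. In that case
\begin{equation}\label{exact}
\sup T(x)=\frac{\I(G)}{\mu},
\end{equation}
where the supremum is over all solutions and all costs in $\Sm$. The supremum over $\Pm$ is the same.
\end{enumerate}
\end{thm}

We deduce this from a result on running costs. Let $w:(0,\infty)\to(0,\infty)$ and $k:\R^n\to[0,\infty)$ be continuous. For a descent protocol, put
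\begin{align*}
J(x)&=\int_0^{T(x)}w(f(x(t))-f^*)\,k(-\dot x(t))\,dt,\\
\lambda(s)&=\sup_{\substack{\|y\|\ge s\\ \eta\in G(y)}}\frac{k(\eta)}{y^T\eta}\in[0,\infty].
\end{align*}

\begin{thm}\label{running}
Let $G$ be a descent protocol and $V_0>0$. If $f\in\Pm$ and $f(x(0))-f^*\le V_0$, then
\begin{equation}\label{Jstar}
J(x)\le J^*:=\int_0^{V_0}w(v)\lambda(m(v))\,dv.
\end{equation}
If $n\ge3$, the supremum of $J(x)$ over these costs and solutions equals $J^*$, finite or not. This remains true if $f$ must be smooth and equal to a convex quadratic outside a compact set.
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
1) Here $G$ is a descent protocol. Taking $w=k=1$ and $s=m(v)$ in \eqref{Jstar} gives
\begin{equation}\label{Tlocal}
T(x)\le J^*=\frac1\mu\int_0^{m(V_0)}\frac{s\,ds}{\psi(s)}.
\end{equation}
If $\nabla f$ is $L$-Lipschitz, then $\|\nabla f\|^2\le2L(f-f^*)\le2LV_0$ along the solution. The velocity is bounded, so a maximal solution is complete. Under \eqref{growth}, enlarge $C$ so that it also bounds $G(0)$. Then $\|x(t)-x(0)\|\le C(t+V_0)$, with the same consequence.

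2) For a descent protocol, Theorem~\ref{running} shows that the right side of \eqref{Tlocal} is the supremum over $\Sm$ for the initial gap $V_0$. Let $V_0\to\infty$.

It remains to exclude protocols having a pair with $y_0^T\eta_0\le0$. Put $e=y_0/\|y_0\|$ and $f(x)=\frac\mu2(e^Tx)^2$. If $e^T\eta=0$ for some $r>0$ and $\eta\in G(re)$, the solution $re/\mu-t\eta$ never reaches $\X$. Otherwise the intervals $e^TG(re)$, $r>0$, avoid zero. By upper semicontinuity and connectedness they are all negative. Then $e^Tx$ increases whenever it is positive, and again $\X$ is not reached.
\end{IEEEproof}

\begin{remark}
Under \eqref{power}, with $\alpha=(1-p)/(q-p)$,
\[
\frac{\I(\mathcal F[g])}{\mu}\le\frac1\mu\int_0^\infty\!\frac{ds}{\sigma s^p+\rho s^q}
=\frac{\pi\,\sigma^{\alpha-1}\rho^{-\alpha}}{\mu(q-p)\sin\pi\alpha}.
\]
This scalar integral is known from \cite{Aldana}. Splitting it at $s=1$ shows that it is strictly less than \eqref{old}. Thus Theorem~\ref{main} contains the time bound of \cite[Thm.~1]{Shi}. Completeness is implicit in that result. Case~4 shows that on $\Pm$ it needs a hypothesis such as \eqref{growth}.
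\end{remark}

\begin{remark}
The value \eqref{exact} also holds for Filippov solutions of the closed loop $\dot x=-g(\nabla f(x))$. Let $g$ be Borel and locally bounded, and suppose that $G(y)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,g(y+\delta\mathbb B)$ is a descent protocol. Those solutions satisfy \eqref{flow}. Conversely, $y^Tg(y)$ and $y^T\eta$ have the same infimum over $\Omega_s$. Hence Appendix A can be run with $\eta_j=g(y_j)$, using closed-loop Filippov solutions in the transition layers.
\end{remark}

\subsection{Convex Costs and Low Dimensions}
The criterion can be checked on dyadic shells.
\begin{lem}\label{shell}
For a descent protocol, let $a_i>0$ be the minimum of $y^T\eta$ over pairs with $2^i\le\|y\|\le2^{i+1}$. Then
\[
\frac38\sum_{i\in\mathbb Z}\frac{4^i}{a_i}\le\I(G)\le2\sum_{i\in\mathbb Z}\frac{4^i}{a_i}.
\]
\end{lem}
\begin{IEEEproof}
For $2^l\le s\le2^{l+1}$ we have $1/a_{l+1}\le1/\psi(s)\le\sum_{i\ge l}1/a_i$. Multiply by $s$, integrate, and sum over $l$.
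\end{IEEEproof}

\begin{ass}\label{angle}
There is $c\in(0,1]$ such that $y^T\eta\ge c\|y\|\|\eta\|$ for all pairs.
\end{ass}

This holds when $g(y)$ is a nonnegative multiple of $y$, and when $g$ applies one odd nondecreasing function to each coordinate. It is preserved by sums, and it implies \eqref{growth}.

\begin{thm}\label{convex}
Let $n\ge1$, let Assumption~\ref{angle} hold, and let $\I(G)=\infty$. Then there is a single convex $f\in\Sm$ whose solutions satisfy $\sup T(x)=\infty$. Its gradient is $L$-Lipschitz with $L/\mu$ bounded in terms of $c$ alone.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
For $n=1$, every descent protocol satisfies Assumption~\ref{angle}, and the other protocols are excluded as in the proof of Theorem~\ref{main}. So necessity of $\I(G)<\infty$ is left open only for planar descent protocols that violate Assumption~\ref{angle}.
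\end{remark}

\subsection{Disturbance Rejection}
Consider additive disturbances with $\|d\|\le\bar d+\epsilon\|\nabla f(x)\|$, where $\bar d\ge0$ and $\epsilon>0$. The disturbed flow is \eqref{flow} for the protocol
\[
G_d(y)=G(y)+(\bar d+\epsilon\|y\|)\mathbb B.
\]
Theorem~\ref{main} therefore gives the exact criterion and settling time for $n\ge3$. One only replaces $y^T\eta$ in \eqref{psi} by $y^T\eta-\bar d\|y\|-\epsilon\|y\|^2$.

\begin{corollary}
Let $G=\mathcal F[g]$ satisfy \eqref{power} with $p=0$. Then $G_d$ is FxT on $\Sm$ if
\begin{equation}\label{gain}
\sigma>\bar d+\frac{q-1}{q}\,\epsilon\Big(\frac{\epsilon}{q\rho}\Big)^{1/(q-1)}.
\end{equation}
For $g(y)=(\sigma+\rho\|y\|^q)y/\|y\|$, this condition is also necessary.
\end{corollary}
\begin{IEEEproof}
The right side of \eqref{gain} is the maximum of $\bar d+\epsilon s-\rho s^q$, attained at some $s_*>0$. If \eqref{gain} holds, then $\sigma+\rho s^q-\bar d-\epsilon s$ is at least a positive multiple of $1+s^q$. Hence $\I(G_d)<\infty$. If it fails for the stated $g$, then $0\in G_d(y)$ when $\|y\|=s_*$. This gives a nonoptimal equilibrium for $f=\frac\mu2\|x\|^2$.
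\end{IEEEproof}

\begin{remark}
In \cite[Thm.~2]{Shi}, the disturbance bound is $\bar d+\epsilon\,\mathrm{dist}(x,\X)$. On $\Sm$ we have $\mathrm{dist}(x,\X)\le\|\nabla f(x)\|/\mu$ \cite{Karimi}, with equality for $\frac\mu2\|x\|^2$. The sharp condition for that model is thus \eqref{gain} with $\epsilon/\mu$ in place of $\epsilon$. The conditions stated there use $\epsilon/(2\sqrt\mu)$ and are insufficient for small $\mu$. For example, they admit $\mu=0.01$, $\epsilon=0.2$, $\bar d=1$, $\sigma=3$, $\rho=q=2$. For the above $f$ and $g$ at $\|x\|=100$, the control then has norm $5$, while disturbances of norm $21$ are allowed.
\end{remark}

\subsection{Optimization with Equation Constraints}
For the constraint $Ax=b$, consider the projected flow $\dot x\in-PG(P^T\nabla f(x))$ of \cite{Shi}. Here the range of $P$ is $\ker A$, and $Ax(0)=b$. Let the columns of $Z$ be an orthonormal basis of $\ker A$. In the coordinates $x=x(0)+Z\xi$, the flow is \eqref{flow} for
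\[
G_P(y)=Z^TP\,G(P^TZy).
\]
This protocol need not preserve signs, but Theorem~\ref{main} applies to it.
\begin{corollary}
Let $\dim\ker A\ge3$. On the costs whose restriction to the feasible set belongs to $\Sm$, the projected flow is FxT if and only if $\I(G_P)<\infty$. Its worst-case settling time is then $\I(G_P)/\mu$.
\end{corollary}

\subsection{Regret and Path Length}
\begin{corollary}
Let $n\ge3$, let $G$ be a descent protocol, and consider costs in $\Pm$ with initial gap at most $V_0$.
\begin{enumerate}
\item The worst-case regret is
\[
\sup\int_0^{T(x)}(f(x)-f^*)\,dt=\frac1{2\mu^2}\int_0^{m(V_0)}\frac{s^3\,ds}{\psi(s)}.
\]
\item If $\I(G)<\infty$, the lengths of the solutions up to time $T(x)$ are uniformly bounded if and only if \eqref{growth} holds.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), take $w(v)=v$ and $k=1$ in Theorem~\ref{running}. For 2), take $w=1$ and $k(\eta)=\|\eta\|$. Condition \eqref{growth} gives $\lambda\le C(1+1/\psi)$, so $J^*<\infty$. If it fails, then $\|\eta\|/(1+y^T\eta)\to\infty$ along a sequence of pairs. Local boundedness of $G$ forces $\|y\|\to\infty$, so $\lambda\equiv\infty$.
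\end{IEEEproof}

Part 1) replaces the regret estimates for four protocols in \cite{Shi} by an equality for every descent protocol.

\section{Examples}\label{cases}
In all four cases, $G=\mathcal F[g]$ and $\hat y=y/\|y\|$.

\subsection{Case 1: Logarithmic Gains}
Let $g(y)=(1+\ln^2\|y\|)^\beta y$ with $\beta>0$. No choice of parameters satisfies \eqref{power}. By Lemma~\ref{shell} and Theorems~\ref{main} and~\ref{convex}, this protocol is FxT on $\Pm$ exactly when $\beta>1/2$. For $\beta=1$, we have $\psi(s)=s^2(1+\ln^2s)$ and $\I(G)=\pi$.

\subsection{Case 2: Scalar and Strongly Convex Tests Are Insufficient}
Let $n\ge2$. For $j\ge1$, take a ball $B_j$ of radius at most $2^{-j}$ whose center has norm $2^j$. Arrange that no ray from the origin meets two balls. Let $g(y)=a(y)\hat y$, where $a$ is continuous and equals $1+\|y\|^2$ outside the balls. On $B_j$, let $a$ have minimum $2^j$, attained at the center.

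For a $C^2$, $\mu$-strongly convex cost, $y=\nabla f(x)$ satisfies $\frac d{dt}\|y\|\le-\mu a(y)$. Hence $\mu T(x)\le\pi/2+2\sum_j4^{-j}$. For a cost $h(e^Tx)$ in $\Pm$, the gradient stays on one ray until time $T(x)$. Restricting the infimum \eqref{psi} to that ray gives $\mu T(x)\le\pi/2+9/4$.

However, $a_j\le4^j$ in Lemma~\ref{shell}, so $\I(G)=\infty$. By Theorem~\ref{convex}, the settling time is unbounded for some convex cost in $\Sm$.

\subsection{Case 3: The Equality Can Fail in the Plane}
Let $\Gamma:[0,\infty)\to\R^2$ be a smooth unit-speed curve that crosses itself transversally at two positive parameters. Take $\mu=1$ and
\[
g(y)=(1+\|y\|^2)\big(1+\big\|\hat y-\Gamma'(\|y\|)\big\|\big)\hat y.
\]
Then $\psi(s)=s(1+s^2)$ and $\I(G)=\pi/2$. Parametrize a solution by $s=m(f-f^*)$. With $y=\nabla f(x)$, we have $\|y\|\ge s$ and
\[
\Big|\frac{dt}{ds}\Big|=\frac{s}{y^Tg(y)}\le\frac1{1+s^2},\qquad
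\frac{dx}{ds}=\frac{sy}{\|y\|^2}.
\]
Suppose that $T(x)\to\pi/2$ along a sequence of costs and solutions. Then the initial values of $s$ tend to infinity. Along a subsequence, $y^Tg(y)\to s(1+s^2)$ for almost every $s$, which forces $y\to s\Gamma'(s)$. Since $\|dx/ds\|\le1$, translates of the curves $x(s)$ converge locally uniformly to $\Gamma$.

A transversal crossing in the plane persists under small uniform perturbations. Some solution therefore visits one point with two different cost values, which is impossible. Hence $\sup T(x)<\I(G)$.

\subsection{Case 4: Finite Escape Without \eqref{growth}}
On $\R^2$, let $g(y)=\hat y+\|y\|y+(y_1y_2^6,0)^T$. It satisfies the hypotheses of \cite[Thm.~1]{Shi} with $p=0$ and $q=2$. At $y(\xi)=(-\xi^{-2},\xi^2)^T$, $\xi\ge2$, its components satisfy $g_1\le-\xi^{10}$ and $0<g_2\le3\xi^4$. Define $X,V$ by
\[
X'=g_2/g_1,\quad V'=y_1+y_2X',\quad X(2)=0,\quad V(2)=2.
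\]
Since $0<-V'\le\xi^{-2}+3\xi^{-4}$, we have $1\le V\le2$. Put $U=\sqrt{2V}$ and $b=\xi^2/U-1\ge1$. Extend $X,U,b$ smoothly to $\R$ with $b\ge0$, and let
\[
u(x)=U(x_1)+z+\tanh(b(x_1)z),\quad z=x_2-X(x_1).
\]
As $\partial_2u\ge1$, the cost $f=u^2/2$ belongs to $\mathcal P_1$. On the graph of $X$ over $[2,\infty)$ we have $f=V$ and $\partial_2f=y_2$, hence also $\partial_1f=y_1$. This graph therefore carries a solution with $\dot x_1\ge x_1^{10}$. It escapes in finite time while $f-f^*\ge1$.

\section{Conclusion}\label{end}
In dimension at least three, the integral $\I(G)$ characterizes FxT convergence on PL costs with Lipschitz gradient, and $\I(G)/\mu$ is the least settling-time bound. The same construction gives exact worst cases for regret, path length, disturbed flows and projected flows. Under an angle condition, restricting to convex costs does not enlarge the set of FxT protocols. We have not determined the exact value in the plane or at a prescribed condition number. The Lipschitz constants of our near-extremal costs are not uniformly controlled.

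\section*{Appendix}
\subsection*{A. Proof of Theorem~\ref{running}}
For the upper bound, put $V=f(x)-f^*$, $y=\nabla f(x)$ and $\eta=-\dot x$. Then $\dot V=-y^T\eta\le0$ almost everywhere. While $V>0$, we have $\|y\|\ge m(V)>0$, and so $k(\eta)\le-\lambda(m(V))\dot V$. Multiplying by $w(V)$ and changing variables gives \eqref{Jstar}.

For the lower bound, we build a simple polygon from nearly worst velocities, define the cost near it, and extend the cost to $\R^n$. Two lemmas are needed.

By the usual compatibility condition, affine functions with gradients $y,y'$ can be joined along a hyperplane normal to $y'-y$. We need solutions to cross that hyperplane. Call $y,y'$ \emph{linked in $\Omega_s$} if $[y,y']\subset\Omega_s$ and $(y'-y)^T\eta$ has one strict sign for all $\eta\in G([y,y'])$. This relation is symmetric.

\begin{lem}\label{link}
For a descent protocol, $n\ge2$ and $s>0$, any two points of $\Omega_s$ are joined by a finite chain of links in $\Omega_s$.
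\end{lem}
\begin{IEEEproof}
Fix $y\in\Omega_s$. By upper semicontinuity, there is a ball $B\subset\Omega_s$ with center $y$ and radius $r$ such that $z^T\eta>0$ for all $z\in B$ and $\eta\in G(B)$. Choose $a\in(0,1)$ with $y^+=(1+a)y\in B$. If $\|y'-y\|<ar$, then $y'$ and $(y^+-y')/a$ both lie in $B$. Thus $y'$ is linked to $y^+$, and so is $y$. The chain classes are therefore open, and $\Omega_s$ is connected.
\end{IEEEproof}

\begin{lem}\label{polygon}
Let $e_1,\dots,e_P$ be unit vectors, any two consecutive ones being linearly independent. Some indices, including $1$ and $P$, are called long and have positive target lengths. The others have target length zero. Suppose that strictly between any two successive long indices there is an $l$ with $e_{l-1},e_l,e_{l+1}$ independent. Then there are lengths $\ell_a>0$, arbitrarily close to their targets, for which the polygon with successive edges $\ell_ae_a$ is simple.
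\end{lem}
\begin{IEEEproof}
Mark one such $l$ in each gap between long indices. Choose integers $\kappa_a$ that vanish at long indices and, within each gap, increase strictly up to the mark and then decrease strictly. For small $\theta>0$, restrict the long lengths to be within $\theta$ of their targets. Restrict the others to $(\theta^{\kappa_a},2\theta^{\kappa_a})$.

Adjacent edges meet only at their common vertex. An intersection of edges $a$ and $b\ge a+2$ gives
\begin{equation}\label{loop}
\alpha e_a+\sum_{a<l<b}\ell_le_l+\beta e_b=0
\end{equation}
with $0\le\alpha\le\ell_a$ and $0\le\beta\le\ell_b$.

Suppose that no mark lies strictly between $a$ and $b$. Then $\kappa_a,\dots,\kappa_b$ first decrease strictly and then increase strictly, where either part may be absent. If the minimum is interior, its term dominates all others in \eqref{loop}. If the minimum is at $a$, project onto $e_a^\perp$. The term with index $a+1$ then dominates. A minimum at $b$ is symmetric. So \eqref{loop} is impossible for small $\theta$.

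If a mark lies between $a$ and $b$, some $e_l$ with $a<l<b$ is outside $\mathrm{span}\{e_a,e_b\}$. Then \eqref{loop} confines the vector of lengths to a proper linear subspace. We choose the lengths in their open box outside these finitely many subspaces.
\end{IEEEproof}

Now let $n\ge3$ and fix a real number $J_0<J^*$.

\emph{Step 1: The polygon.}
The monotone function $\lambda$ equals its right limit outside a countable set. By Fatou's lemma applied to lower sums, there are levels $V_0>v_0>\dots>v_K>0$ and pairs $(\bar y_i,\bar\eta_i)$, $1\le i\le K$, such that $\|\bar y_i\|>m(v_{i-1})$ and
\[
\sum_{i=1}^K\frac{k(\bar\eta_i)}{\bar y_i^T\bar\eta_i}\int_{v_i}^{v_{i-1}}w(v)\,dv>J_0.
\]
Call these the main pairs. By Lemma~\ref{link}, join $\bar y_i$ to $\bar y_{i+1}$ by links in $\Omega_{m(v_i)}$. Assign any $\eta\in G(y)$ to each intermediate gradient $y$.

We may assume that the vectors $\eta$ in each chain, ends included, span at least three dimensions. Indeed, if their span is smaller, insert a round trip to a point $y\in\Omega_{m(v_i)}$ orthogonal to it. Since $y^T\eta>0$ there, the span grows.

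Let $(y_j,\eta_j)$, $1\le j\le M$, be the concatenated sequence. Given times $0=t_0<\dots<t_M$, define $\gamma(0)=0$, $V(0)=v_0$ and
\[
\dot\gamma=-\eta_j,\quad \dot V=-y_j^T\eta_j\quad\text{on }(t_{j-1},t_j).
\]
On the $j$th interval put $Y(t)=\{y_j\}$ and $D(t)=\{-\eta_j\}$. At an interior vertex put $Y(t_j)=[y_j,y_{j+1}]$ and $D(t_j)=[-\eta_j,-\eta_{j+1}]$. The link property gives $0\notin D(t)$.

Give the $i$th main pair the target duration $(v_{i-1}-v_i)/\bar y_i^T\bar\eta_i$, and all other pairs the target duration zero. For durations close to these targets,
\begin{equation}\label{strict}
\begin{gathered}
V(t)>0,\quad Y(t)\subset\Omega_{m(V(t))}\quad(0\le t\le t_M),\\
\int_0^{t_M}w(V)k(-\dot\gamma)\,dt>J_0.
\end{gathered}
\end{equation}

Consecutive velocities are never opposite. Merge maximal runs of parallel velocities into edges, and call an edge long if it contains a main pair. Consecutive edge directions are then independent. Each chain has three consecutive independent edge directions, since otherwise all its directions would lie in one plane. By Lemma~\ref{polygon}, we can choose the durations so that \eqref{strict} holds and $\gamma$ is injective. Fix $0<t^-<t^+<t_M$ such that the integral over $[t^-,t^+]$ still exceeds $J_0$.

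\emph{Step 2: A local cost and a solution.}
Let $F_j(x)=V(t_j)+y_j^T(x-\gamma(t_j))$. Then $F_j(\gamma(t))=V(t)$ on the $j$th interval. For $j<M$, choose $\varsigma_j=\pm1$ such that
\[
\varsigma_j(y_{j+1}-y_j)^T\eta<0\quad\text{for }\eta\in G([y_j,y_{j+1}]),
\]
and put $z_j=\varsigma_j(F_{j+1}-F_j)$. This affine function vanishes at $\gamma(t_j)$. It is negative on the rest of segment $j$ and positive on the rest of segment $j+1$.

Let $h_\varepsilon$ be smooth, with $0\le h_\varepsilon'\le1$ and $h_\varepsilon(z)=\max\{z,0\}$ for $|z|\ge\varepsilon$. Take small disjoint balls around the interior vertices, each meeting only its two adjacent segments. In the ball around $\gamma(t_j)$, set
\[
F^\varepsilon=F_j+\varsigma_jh_\varepsilon(z_j),
\]
so that $\nabla F^\varepsilon\in[y_j,y_{j+1}]$ there. In thin disjoint neighborhoods of the remaining parts of the segments, set $F^\varepsilon=F_j$. For small $\varepsilon$ these definitions agree on overlaps. They give a smooth function on an open neighborhood $O$ of the polygon, and $O$ does not depend on $\varepsilon$.

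We construct a solution $x^\varepsilon$ of \eqref{flow} for $F^\varepsilon$, starting at $\gamma(0)$. It moves with velocity $-\eta_j$ until $z_j=-\varepsilon$. It then follows any solution until $z_j=\varepsilon$, and continues with velocity $-\eta_{j+1}$. The set $G([y_j,y_{j+1}])$ is compact. Hence in the layer $|z_j|\le\varepsilon$ the speed is bounded above and $\dot z_j$ is bounded below by a positive constant, uniformly in $\varepsilon$. Each crossing thus takes time and distance $O(\varepsilon)$.

By induction on $j$, the solution exists on $[0,t_M]$ and stays within $O(\varepsilon)$ of $\gamma$. Its velocity is bounded and equals $\dot\gamma$ outside a set of measure $O(\varepsilon)$. For small $\varepsilon$ we therefore have $F^\varepsilon(x^\varepsilon(t^-))<V_0$ and
\begin{equation}\label{cost}
\int_{t^-}^{t^+}w(F^\varepsilon(x^\varepsilon))k(-\dot x^\varepsilon)\,dt>J_0.
\end{equation}

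\emph{Step 3: Coordinates around the polygon.}
Consider the conditions
\begin{equation}\label{Ncond}
\|N\|<1,\qquad N^Ty>m(V(t))\ \text{ for all }y\in Y(t).
\end{equation}
For each $t$, they have a solution $N$ by \eqref{strict} and separation. They are convex in $N$ and open in $(t,N)$. A partition of unity gives a smooth solution $N(t)$.

Adding a small constant vector to $N$, we can arrange that $N(t)\notin\mathrm{span}\,D(t)$ for every $t$. Indeed, the excluded vectors lie in the sets $\{a\eta_j-N(t):a\in\R,\ 0\le t\le t_M\}$ and $\mathrm{span}\{\eta_j,\eta_{j+1}\}-N(t_j)$. These are null sets because $n\ge3$.

The compact convex set $D(t)$ now misses the line $\R N(t)$. Hence some vector orthogonal to $N(t)$ has positive inner product with all of $D(t)$. Project it onto $N(t')^\perp$ for nearby $t'$, and patch by a partition of unity. This gives a smooth $\nu(t)\perp N(t)$ that is positive on $D(t)$. Let the columns of $A(t)$ be a smooth basis of $\nu(t)^\perp$, the first being $N(t)$.

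Extend $\gamma$ linearly past its ends, and let $\gamma_r$ be its mollification at scale $r$. Define
\[
E(t,\xi)=\gamma_r(t)+A(t)\xi
\]
near $Q=[0,t_M]\times[-\delta,\delta]^{n-1}$. By compactness, there are $c_0,\theta>0$ such that, for all small $r$ and $\delta$,
\begin{equation}\label{transverse}
\nu(t)^T\partial_tE(t',\xi)\ge c_0\quad\text{if }|t-t'|\le\theta.
\end{equation}
Since $\nu^TA=0$, the Jacobian of $E$ is invertible. Moreover,
\[
\nu(t)^T\big(E(t',\xi')-E(t,\xi)\big)\ge c_0(t'-t)
\]
when $0<t'-t\le\theta$. For $t'-t\ge\theta$, injectivity of $\gamma$ separates the two images once $r$ and $\delta$ are small. So $E$ is injective on $Q$ and embeds a neighborhood of $Q$. Changing the sign of the last column of $A$ if necessary, we make it orientation-preserving.

For all small $\delta,r,\varepsilon$, we have $E(Q)\subset O$, and at $x=E(t,\xi)$,
\begin{equation}\label{localPL}
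F^\varepsilon(x)>0,\qquad N(t)^T\nabla F^\varepsilon(x)>m(F^\varepsilon(x)).
\end{equation}
To see this, note that $F^\varepsilon(x)$ is uniformly close to $V(t)$. For $t$ near $t_j$, condition \eqref{Ncond} holds with a uniform margin on all of $[y_j,y_{j+1}]$. For the other $t$, the gradient is exactly the element of $Y(t)$.

Fix such a $\delta$. For small $r$, the set $E(\mathrm{int}\,Q)$ contains $\gamma([t^-,t^+])$. Indeed, by \eqref{transverse} and $\|\gamma-\gamma_r\|_\infty=O(r)$, the function
\[
t'\mapsto\nu(t')^T(\gamma(t)-\gamma_r(t'))
\]
changes sign within $O(r)$ of $t$. At a zero we have $\gamma(t)=E(t',\xi)$ with $\xi=O(r)$. Fix such an $r$. Then fix $\varepsilon$ so small that \eqref{cost} and \eqref{localPL} hold and $x^\varepsilon([t^-,t^+])\subset E(\mathrm{int}\,Q)$.

\emph{Step 4: The global cost.}
By Lemma~\ref{disc}, extend $E|_Q$ to a diffeomorphism of $\R^n$ that is the identity outside a compact set. Write $\tau=\xi_1$, and let $\zeta$ collect $t$ and the other coordinates. On $Q$, put $W=(2F^\varepsilon\circ E/\mu)^{1/2}$. By \eqref{Ncond} and \eqref{localPL},
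\[
\partial_\tau W>1>\|\partial_\tau E\|\quad\text{on }Q.
\]
The inequality $\partial_\tau W\ge\|\partial_\tau E\|$ is linear in $W$, which lets us extend it with cutoffs.

Choose an open box $Q'=\{|\tau|<\delta',\ \zeta\in Z'\}$ with closure in $\mathrm{int}\,Q$, such that $E(Q')$ contains $x^\varepsilon([t^-,t^+])$. Take smooth cutoffs $\chi(\tau),\beta(\zeta)\in[0,1]$ whose product is one on $Q'$ and is supported in $\mathrm{int}\,Q$. With $b=1+\sup_{\R^n}\|\partial_\tau E\|$, define
\begin{align*}
H&=\beta(\zeta)\Big(W(0,\zeta)+\int_0^\tau\chi(a)\big(\partial_\tau W(a,\zeta)-b\big)\,da\Big),\\
U&=b\tau+\chi(\tau/\Lambda)H.
\end{align*}
Products with cutoffs are extended by zero, so $H$ is smooth and bounded. Take $\Lambda\ge\max\{\delta/\delta',\ \sup|\chi'|\sup|H|\}$. Then $U=W$ on $Q'$, and $U=b\tau$ outside a compact set. For $|\tau|\le\delta$,
\[
\partial_\tau U=(1-\beta\chi)b+\beta\chi\,\partial_\tau W\ge\|\partial_\tau E\|.
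\]
For $|\tau|\ge\delta$, we have $\partial_\tau H=0$, and so $\partial_\tau U\ge b-1\ge\|\partial_\tau E\|$.

Let $u=U\circ E^{-1}$ and $f=\mu u^2/2$. Since $\partial_\tau U=\nabla u^T\partial_\tau E$, we obtain $\|\nabla u\|\ge1$ everywhere. Hence $\|\nabla f\|^2\ge2\mu f$. Outside a compact set, $u$ is a nonzero linear function. Thus $f$ attains the minimum $0$ and is a convex quadratic outside that set. In particular, $f\in\Sm$.

Finally, $f=F^\varepsilon$ near $x^\varepsilon([t^-,t^+])$. This arc therefore solves \eqref{flow} for $f$, and \eqref{cost} gives $J>J_0$. Letting $J_0\uparrow J^*$ completes the proof. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{convex}}
If $G$ is not a descent protocol, Assumption~\ref{angle} gives $0\in G(y)$ for some $y\ne0$. Then $\frac\mu2\|x\|^2$ has a nonoptimal equilibrium. So let $G$ be a descent protocol. Replacing $f(x)$ by $f(ax)/a$ multiplies $\mu$ and $L$ by $a$ and divides all times by $a$. It therefore suffices to treat one value of $\mu$.

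\emph{Step 1: Slow gradients in one cone.}
Let $R$ be the least power of two with $R\ge56/c$. The series in Lemma~\ref{shell} diverges. Split it according to the residue of $i$ modulo $2\log_2R$, and according to the direction of a minimizing $y$. Finitely many convex cones of the form
\[
\mathcal C=\{0\}\cup\{y\ne0:\|y/\|y\|-e\|\le c/4\},\quad\|e\|=1,
\]
cover $\R^n$. Hence we obtain one such cone, radii $r_j=r_0R^{2j}$, and pairs $(y_j,\eta_j)$, $j\in\mathbb Z$, with
\begin{equation}\label{diverge}
y_j\in\mathcal C,\quad r_j\le\|y_j\|\le2r_j,\quad\sum_j\frac{r_j^2}{y_j^T\eta_j}=\infty.
\end{equation}
Missing indices are filled with $y_j=r_je$ and any $\eta_j\in G(y_j)$.

\emph{Step 2: The cost.}
Let $Y$ be the closed set consisting of $0$, all $y_j$, and all points of $\mathcal C$ with norm $Rr_j$ for some $j$. Define
\begin{align*}
F(z)&=\max_{y\in Y}\big(y^Tz-\tfrac12\|y\|^2\big),\\
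f(x)&=\min_z\big(F(z)+\tfrac12\|x-z\|^2\big).
\end{align*}
We use two standard facts \cite{HUL}. First, $\partial F(z)$ is the convex hull of the maximizers. Second, the Moreau envelope $f$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $F$. Moreover, $\nabla f(x)=y$ if and only if $y\in\partial F(x-y)$, and then $f(x)=F(x-y)+\|y\|^2/2$. In particular, $f^*=0$ and $\nabla f\in\mathcal C$.

Suppose that $F(z)>0$ and that $y$ is a maximizer. Then $ay\in Y$ for some $a\in(1,R^2]$. Comparing $y$ with $ay$ gives $y^Tz\le(a+1)\|y\|^2/2$, so $F(z)\le R^2\|y\|^2/2$. Therefore
\[
e^Ty\ge\|y\|/2\ge\sqrt{2F(z)}/(2R).
\]
The lower bound on $e^Ty$ passes to convex combinations. Thus $F(z)\le2R^2\|y\|^2$ for every $y\in\partial F(z)$. It follows that $f$ satisfies Assumption~\ref{PL} with $\mu=1/(4R^2+1)$.

\emph{Step 3: Regions of constant gradient.}
Let $\mathcal D$ be the convex cone $\{x:e^Tx\ge c\|x\|/2\}$. For $x\in\mathcal D$ and $y\in\mathcal C$,
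\[
y^Tx\ge\|y\|\big(e^Tx-c\|x\|/4\big)\ge\|y\|\,e^Tx/2.
\]
Taking a small nonzero $y\in Y$ shows that $\mathcal D\setminus\{0\}$ contains no minimizer. We claim that $\nabla f=y_j$ on
\[
Z_j=\{x\in\mathcal D:12r_j\le e^Tx\le13r_j\}.
\]
For $x\in Z_j$ and $z=x-y_j$, we have
\[
y_j^Tz-\tfrac12\|y_j\|^2\ge3r_j^2,\qquad\|z\|\le28r_j/c\le Rr_j/2.
\]
Every other $y\in Y$ has $\|y\|\le r_j/R$ or $\|y\|\ge Rr_j$. Accordingly, $y^Tz-\|y\|^2/2$ is at most $r_j^2/2$ or at most $0$. So $y_j$ is the unique maximizer at $z$, which proves the claim.

\emph{Step 4: Long solutions.}
For a pair with $y\in\mathcal C$, Assumption~\ref{angle} gives $e^T\eta\ge3c\|\eta\|/4>0$. In particular, $\eta\in\mathcal D$.

Fix $K$. Starting at $12r_{-K}e$, solve the reversed inclusion $\dot x\in G(\nabla f(x))$, using the velocity $\eta_j$ while crossing $Z_j$. The solution stays in $12r_{-K}e+\mathcal D$. On the compact set
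\[
\{x\in\mathcal D:12r_{-K}\le e^Tx\le13r_K\},
\]
the derivative of $e^Tx$ has a positive lower bound. The solution therefore crosses $Z_{-K},\dots,Z_K$ in finite time. Crossing $Z_j$ takes time
\[
\frac{r_j}{e^T\eta_j}\ge\frac{r_j}{\|\eta_j\|}\ge\frac{c\,r_j^2}{y_j^T\eta_j}.
\]
Reversing time gives a solution of \eqref{flow} that avoids $\X$ for at least $c\sum_{|j|\le K}r_j^2/(y_j^T\eta_j)$ time units. By \eqref{diverge}, this tends to infinity with $K$. \hfill$\blacksquare$

\end{document}
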